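# Can Predictions Alone Say Who to Trust? The Minimax Teacher Error in Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Distillation, a server builds a teacher from the predictions of clients that have each seen only some of the classes. Kovalchuk et al. (2025) show that the teacher's error controls the convergence floor, and they weight clients by the density of their logits. We ask how accurate *any* teacher built from client outputs can be, given only that the clients have average excess log-loss $\epsilon$ on their own data. As $\epsilon\to0$, the minimax excess log-loss of the teacher tends to exactly $H(\pi)-H(G,\pi)$: the label entropy minus Körner's entropy of the graph of classes that share a client. An explicit rule attains this floor, with a remainder linear in $\epsilon$. When the floor is zero, its constant is optimal. For hierarchical class assignments, we find the minimax risk at every $\epsilon$. Logit-density weighting can miss the floor, and established methods for coupling specialized classifiers can have unbounded risk. The main tool is a strong data processing inequality that remains informative when the contraction coefficient equals one.

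## 1 Introduction

Federated Distillation (FD) lets clients collaborate by exchanging predictions on public unlabeled inputs (Li and Wang, 2019; Lin et al., 2020). The server merges these predictions into a teacher, which the clients then imitate.

Under class mismatch, many clients are asked about classes they have never seen. Kovalchuk et al. (2025) respond with Uncertainty-Weighted Averaging (UWA) and its tempered version, sUWA. The ideal weight of client $i$ is the probability $p(i\mid x)$ that the input $x$ came from its distribution. UWA approximates this weight using the density of the client's *logits* in place of the density of its inputs.

This substitution raises a question: **do the clients' outputs contain enough information to decide who to trust?** Local training constrains a client only on its own classes. Elsewhere, its logits may look typical and still be wrong. We therefore assume nothing about the clients except a bound $\epsilon$ on their average local excess risk.

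Our contributions are as follows.

1. We give an aggregation rule that uses no density model. It corrects the stationary distribution of a Markov chain on the classes by water-filling. See Section 3.
2. We determine the exact minimax error floor for every label shift, and the optimal amplification of $\epsilon$ when the floor vanishes. The rule attains both. For hierarchical assignments, we determine the whole minimax curve. See Sections 4.1–4.3.
3. We show that averaging, UWA, sUWA and earlier coupling methods do not have these guarantees. We also extend the Ordentlich–Polyanskiy theorem on contraction coefficients. See Sections 4.4 and 4.5.

## 2 Related Work

**Federated Distillation.** Kovalchuk et al. (2025) bound the teacher error in terms of an aggregation bias, which enters their analysis as a parameter. We bound it by the quantity that local training minimizes. Recent work studies bandwidth-limited rates (Dubey and Huo, 2026) and lets clients abstain (Ye et al., 2026). Weighting by true input densities goes back to Mansour et al. (2008).

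**Combining Specialized Classifiers.** Pairwise coupling recovers class probabilities from binary classifiers (Hastie and Tibshirani, 1998). Wu et al. (2004) do so with a stationary distribution, and Li and Lin (2017) use such a chain for arbitrary class subsets. Step 2 of our algorithm is their construction, with rates adjusted for label shift. Li and Lin prove exact recovery when all predictions are restrictions of one positive distribution. Vongkulbhisal et al. (2019) prove a similar property for a cross-entropy method. Neither result covers inexact clients.

The closest impossibility result is due to Ahn et al. (2020). For hard-label experts that never err on their own classes, they show that worst-case perfect accuracy is possible exactly when every pair of classes shares an expert. We allow arbitrary posteriors and inexact clients, find the optimal constant when this condition holds, and find the exact loss when it fails.

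**Data Processing and Graph Entropy.** Ordentlich and Polyanskiy (2020) prove that the contraction coefficient of a channel is determined by its binary-input subchannels. See Polyanskiy and Wu (2017) for background, and Calmon et al. (2018) for nonlinear bounds for additive-noise channels with coefficient one. Graph entropy is due to Körner (1973), and we use the formula of Csiszár et al. (1990). The proof of Theorem 4.4 adapts the mass-shifting idea of Motzkin and Straus (1965) and redundancy–capacity duality (see Haussler, 1997).

## 3 Setting and Method

There are $C$ classes and $M$ clients. The public distribution $\mathcal P$ of $(X,Y)$ has label marginal $\pi>0$ and posterior $p^*(x)$. The distribution $\mathcal P_i$ of client $i$ has the same class-conditional laws, and a label marginal $\pi_i$ with support $\mathcal C_i$. Some client holds at least two classes. The server knows the matrix $A$ with entries
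$$a_{iy}=\frac{\pi_i(y)}{M\pi_y},$$
as well as $\pi$. By *class mismatch* we mean the special case $\mathcal P_i=\mathcal P(\cdot\mid Y\in\mathcal C_i)$. There $a_{iy}=\omega_i\mathbf 1[y\in\mathcal C_i]$, where $\omega_i=1/(M\pi(\mathcal C_i))$.

Client $i$ reports a probability vector $q_i(x)$. We call $q(x)=(q_1(x),\dots,q_M(x))$ the *profile*. With $p_i^*$ the posterior under $\mathcal P_i$, the average local excess log-loss is
$$\epsilon_{\rm loc}=\frac1M\sum_i\mathbb E_{\mathcal P_i}\,\mathrm{KL}\big(p_i^*(X)\,\|\,q_i(X)\big).$$
The input law of client $i$ has density $M(Ap^*(x))_i$ with respect to the public one. By Bayes' rule,
$$\epsilon_{\rm loc}=\mathbb E_{\mathcal P}\,R_{q(X)}(p^*(X)),\qquad R_q(p):=\sum_{i,y}a_{iy}p_y\log\frac{a_{iy}p_y}{(Ap)_i\,q_i(y)}.\tag{1}$$

An *instance* consists of an input space, class-conditional laws and client predictors. A *rule* maps a profile to a probability vector $p_{\rm agg}$. Its *risk* is $\mathbb E_{\mathcal P}\,\mathrm{KL}(p^*\|p_{\rm agg})$. We study
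$$\mathcal E^*(\epsilon)=\inf_{\text{rules}}\ \sup_{\text{instances with }\epsilon_{\rm loc}\le\epsilon}\ \mathbb E_{\mathcal P}\,\mathrm{KL}(p^*\|p_{\rm agg}).$$

### 3.1 Class overlap

**Definition 3.1.** The *overlap* of classes $y\ne z$ is
$$\lambda_{yz}=\min_{s\in[0,1]}\Lambda_{yz}(s),\qquad \Lambda_{yz}(s)=\sum_{i:\,y,z\in\mathcal C_i}\frac{a_{iy}a_{iz}}{s\,a_{iy}+(1-s)a_{iz}}.$$
For $\lambda>0$, the graph $G_\lambda$ joins $y$ and $z$ when $\lambda_{yz}\ge\lambda$. Let $\lambda_*$ be the smallest positive overlap. The *co-occurrence graph* $G=G_{\lambda_*}$ joins exactly the classes that share a client.

Under class mismatch, $\lambda_{yz}$ is the total weight $\omega_i$ of the clients holding both classes.

For a graph $K$ on the classes, let $\alpha(K)$ be its independence number. Let $\mathrm{VP}(K)$ be the convex hull of the indicators of its independent sets. Körner's entropy is $H(K,\pi)=\min_{u\in \mathrm{VP}(K)}\sum_y\pi_y\log(1/u_y)$. Define
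$$\Gamma(K)=H(\pi)-H(K,\pi)=\max_{u\in\mathrm{VP}(K)}\sum_y\pi_y\log\frac{u_y}{\pi_y}.$$
Taking $u=\pi$ gives $\Gamma(K)\ge0$, and Jensen's inequality gives $\Gamma(K)\le\log\alpha(K)$. If $y,z$ are nonadjacent, we may raise both $u_y$ and $u_z$ to $\pi_y+\pi_z$. Hence $\Gamma(K)=0$ if and only if $K$ is complete.

Let $u^*$ be the maximizer and set $v_y=\pi_y/u^*_y$. First-order optimality gives
$$\langle v,u\rangle\le1\quad\text{for all }u\in\mathrm{VP}(K),\qquad \sum_y\pi_y\log\frac1{v_y}=\Gamma(K).\tag{2}$$

### 3.2 Water-filled aggregation

> **Algorithm 1.** *Input:* a profile $q$, a threshold $\lambda$, and the vector $v$ of $G_\lambda$.
>
> 1. **Restrict.** Let $U$ be the set of classes $y$ with $q_i(y)>0$ for every client holding $y$. If $U$ is empty, return $\pi$. Otherwise restrict each $q_i$ to $\mathcal C_i\cap U$ and renormalize, dropping clients for which this set is empty.
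> 2. **Balance.** Find a strictly positive probability vector $\mu$ on $U$ with
> $$\mu_y\sum_i a_{iy}=\sum_i(A\mu)_i\,q_i(y)\qquad(y\in U).$$
> 3. **Water-fill.** Let $N[y]\subseteq U$ consist of $y$ and its $G_\lambda$-neighbors in $U$. Start all levels $h_y$ at zero and raise them at unit speed. Freeze $h_y$ when $\sum_{z\in N[y]}\mu_zh_z$ reaches $1$.
> 4. **Return** $p_{\rm agg}(y)\propto v_y\mu_yh_y$ on $U$, and zero elsewhere.

Step 2 asks for a stationary distribution of the chain that jumps from $y$ to $z$ at rate $\sum_i a_{iy}q_i(z)$. This rate is positive exactly when $y$ and $z$ share a client, which is a symmetric relation. So all states are recurrent and a positive solution exists.

Step 3 terminates because $h_y\le1/\mu_y$. The cost is $O(MC^2+C^3)$ per input. The vector $v$ is computed once, before any predictions arrive.

## 4 Theoretical Analysis

We state the results here and give complete proofs in Appendix A.

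### 4.1 Teacher error bound

For a positive vector $\mu$, let $q^\mu_i(y)=a_{iy}\mu_y/(A\mu)_i$. Exact clients report this profile when the posterior is $\mu$. Set
$$D(p,\mu)=R_{q^\mu}(p)=\sum_{i,y}a_{iy}p_y\log\frac{p_y\,(A\mu)_i}{\mu_y\,(Ap)_i}.\tag{3}$$

**Lemma 4.1 (Water-filling inequality).** *Let $A$ be any nonnegative matrix and $\mu$ a positive probability vector on a set $U$ of classes. Let $h$ be given by Step 3, and put $t_y=\mu_yh_y$ on $U$ and $t_y=0$ elsewhere. Then $t\in\mathrm{VP}(G_\lambda)$, and every probability vector $p$ on $U$ satisfies*
$$\lambda\sum_y p_y\log\frac{p_y}{t_y}\le D(p,\mu).$$

**Theorem 4.2 (Upper bound).** *For every $\lambda>0$ and every instance, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(p^*\|p_{\rm agg})\le\Gamma(G_\lambda)+\frac{\epsilon_{\rm loc}}{\lambda}.$$
*If $v$ is omitted from Step 4, the bound holds with $\log\alpha(G_\lambda)$ in place of $\Gamma(G_\lambda)$.*

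**Proof sketch.** We split $D(p,\mu)$ among the classes. Each share defines an interval around the ratio $p_y/\mu_y$, and adjacent classes have intersecting intervals. The water levels select one point from each interval, which yields the lemma. Stationarity gives $D(p,\mu)\le R_q(p)$, even when the clients contradict each other.

### 4.2 Optimality

**Theorem 4.3 (Exact floor and amplification).**

*(a) For every label shift and every $\epsilon\ge0$,*
$$\Gamma(G)\le\mathcal E^*(\epsilon)\le\Gamma(G)+\epsilon/\lambda_*.$$

*(b) If every two classes share a client, then $\lim_{\epsilon\downarrow0}\mathcal E^*(\epsilon)/\epsilon=1/\lambda_*$. Under class mismatch, $\mathcal E^*(\epsilon)=\epsilon/\lambda_*$ for all sufficiently small $\epsilon$.*

*The lower bounds hold even for rules chosen with full knowledge of the instance.*

In particular, fitting density models or stacking weights to the profiles cannot beat these bounds, however much labeled data is available.

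**On who to trust.** Suppose that $\pi=\frac1M\sum_i\pi_i$, so that $\sum_ia_{iy}=1$. The ideal weights $p(i\mid x)$ then form the vector $w^*=Ap^*(x)$. By convexity, mixing with them has risk at most $\epsilon_{\rm loc}$.

If $G$ is complete and $\lambda=\lambda_*$, then $h\equiv v\equiv1$. Algorithm 1 returns the mixture $\sum_iw_iq_i$ of the restricted predictions, with $w=A\mu$. We show in Appendix A.4 that
$$\mathbb E\,\mathrm{KL}(w^*\|w)\le(1/\lambda_*-1)\,\epsilon_{\rm loc}.\tag{4}$$
So the weights that UWA aims at can be recovered by comparing clients with one another. The price of having no input densities is the factor $1/\lambda_*$.

**On the convergence floor.** Pinsker's inequality gives $\|p-p'\|_2^2\le\frac12\|p-p'\|_1^2\le\mathrm{KL}(p\|p')$. Suppose that the reference predictor of Kovalchuk et al. is the Bayes posterior $p^*$. With Algorithm 1, their teacher error then satisfies $\varepsilon_{\rm teach}\le\Gamma(G_\lambda)+\epsilon_{\rm loc}/\lambda$. This can replace the bias, variance and correlation bound in their convergence results.

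### 4.3 The minimax curve under class mismatch

Under class mismatch, all thresholds can be used together. Call an assignment *hierarchical* if any two sets $\mathcal C_i$ are nested or disjoint.

**Theorem 4.4.** *Under class mismatch, for every $\epsilon\ge0$,*
$$\mathcal E^*(\epsilon)\le\inf_{\lambda>0}\frac1\lambda\Big(\epsilon+\int_0^\lambda\Gamma(G_s)\,ds\Big).$$
*For hierarchical assignments, equality holds for every $\pi$ and every $\epsilon$.*

Since $\Gamma(G_s)$ is nondecreasing in $s$, this refines the bound of Theorem 4.2.

**Proof sketch.** Duality reduces the problem to maximizing a difference of mutual informations. That difference is convex when label mass moves along an edge of $G_\lambda$, so it suffices to consider independent supports. Its growth rate in $\lambda$ is then at most $\Gamma(G_\lambda)$.

### 4.4 Comparison with existing rules

The sUWA rule mixes the $q_i$ with weights proportional to $\exp(\tau\ell_i(x))$. Here $\ell_i$ is the log-density of the client's logits under a diagonal Gaussian mixture with one component per local class. Averaging is $\tau=0$ and UWA is $\tau=1$.

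Call a rule *coherent* if it returns $\mu$ on the profile $q^\mu$ for every positive probability vector $\mu$. Under class mismatch with connected $G$, the rule of Li and Lin (2017) and the cross-entropy rule of Vongkulbhisal et al. (2019) are coherent. So is Step 2 on its own.

**Proposition 4.5.** *Fix any $\epsilon>0$, and consider instances with $\epsilon_{\rm loc}\le\epsilon$.*

*(a) Under class mismatch with uniform $\pi$ and $k$ classes per client, sUWA has worst-case risk at least $\log(C/k)$ for every $\tau\ge0$. This holds even when its Gaussian mixtures are the exact laws of the local logits.*

*(b) If $G$ is connected but not complete, every coherent rule has infinite worst-case risk.*

Part (b) shows why the stationary distribution needs a correction. A minimax rule must sometimes reject a distribution with which every client agrees.

### 4.5 A data processing inequality

Consider a channel from $Y$ to $Z$ on finite alphabets. Let $\eta_{yz}$ be the KL contraction coefficient of its restriction to the two inputs $y,z$.

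**Corollary 4.6.** *Fix $\eta\in[0,1)$, and let $K$ join the pairs with $\eta_{yz}\le\eta$. Every Markov chain $V\to Y\to Z$ with $Y\sim\pi$ satisfies*
$$I(V;Z)\le\eta\,I(V;Y)+(1-\eta)\,\Gamma(K).$$

For complete $K$, this is the KL theorem of Ordentlich and Polyanskiy. Their theorem gives no contraction once two inputs have disjoint output supports. Corollary 4.6 retains the factor $\eta$ at an additive cost of at most $(1-\eta)\log\alpha(K)$.

The bound can be attained. Partition the inputs, and let $Z$ always reveal the cell of $Y$ and reveal $Y$ itself with probability $\eta$. Then $V=Y$ gives equality.

## 5 Examples

We take class mismatch with uniform $\pi$. If every client has $k$ classes and $n_{yz}$ clients hold both $y$ and $z$, then $\lambda_{yz}=Cn_{yz}/(Mk)$.

### 5.1 All pairs covered

The mean overlap is $(k-1)/(C-1)$. The best possible amplification is therefore $(C-1)/(k-1)$, attained exactly when all pairs are covered equally often. For the Fano plane ($C=M=7$, $k=3$), Algorithm 1 has risk at most $3\epsilon$. The worst-case risk of sUWA is at least $\log(7/3)$ for every $\epsilon>0$.

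### 5.2 Some pairs uncovered

In a uniformly random order, the vertices that precede all their neighbors form an independent set. Hence $u_y=1/(1+\deg y)$ lies in $\mathrm{VP}(G)$, as in the Caro–Wei bound. Jensen's inequality gives
$$\Gamma(G)\ge\log\frac{C^2}{C+Mk(k-1)}.$$
The most heterogeneous CIFAR-10 setting of Kovalchuk et al. has $C=10$, $M=20$ and $k=2$. Its floor is at least $\log2$ for every assignment. Two disjoint five-cliques attain this value.

Li and Lin arrange 1000 classes on a circle and train ten classifiers on evenly spaced arcs of 300 classes. Here $\alpha(G)=3$ and $\lambda_*=1/3$. Averaging a largest independent set over the symmetries of $G$ gives $\Gamma(G)=\log3$. Their rule has infinite worst-case risk, whereas Algorithm 1 has risk at most $\log3+3\epsilon$.

### 5.3 A hierarchy

For clients holding $\{1,2,3,4\}$, $\{1,2\}$ and $\{3,4\}$, Theorem 4.4 gives
$$\mathcal E^*(\epsilon)=\min\{3\epsilon,\ \epsilon+\tfrac23\log2,\ \log4\}.$$

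### 5.4 Limitations

The results concern worst-case log-loss in one aggregation step with known label marginals. We report no experiments, and logit densities may well be informative on particular datasets. The lower bounds do not cover scores computed from raw inputs or hidden features.

Computing $v$ may be expensive, although the $\log\alpha$ guarantee does not need it. The rule behind Theorem 4.4 is not explicit. For non-hierarchical assignments, we do not determine $\mathcal E^*(\epsilon)$ at every $\epsilon$.

## 6 Conclusion

Client outputs suffice to decide who to trust, in the worst case, exactly when every two classes share a client. Local errors are then amplified by the inverse of the smallest overlap. Otherwise the unavoidable teacher error is $H(\pi)-H(G,\pi)$, and water-filled aggregation attains it.

## References

- S. Ahn, A. Özgür, M. Pilanci (2020). Global multiclass classification and dataset construction via heterogeneous local experts. arXiv:2005.10848.
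- F. Calmon, Y. Polyanskiy, Y. Wu (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inf. Theory*.
- I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*.
- P. Dubey, X. Huo (2026). Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642.
- T. Hastie, R. Tibshirani (1998). Classification by pairwise coupling. *Ann. Statist.*
- D. Haussler (1997). A general minimax result for relative entropy. *IEEE Trans. Inf. Theory*.
- J. Körner (1973). Coding of an information source having ambiguous alphabet and the entropy of graphs. *6th Prague Conf. on Information Theory*.
- V. Kovalchuk et al. (2025). Who to trust? Aggregating client predictions in federated distillation. arXiv:2509.15147.
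- D. Li, J. Wang (2019). FedMD: Heterogenous federated learning via model distillation. arXiv:1910.03581.
- Z. Li, D. Lin (2017). Integrating specialized classifiers based on continuous time Markov chain. arXiv:1709.02123.
- T. Lin, L. Kong, S. Stich, M. Jaggi (2020). Ensemble distillation for robust model fusion in federated learning. *NeurIPS*.
- Y. Mansour, M. Mohri, A. Rostamizadeh (2008). Domain adaptation with multiple sources. *NeurIPS*.
- T. Motzkin, E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*
- O. Ordentlich, Y. Polyanskiy (2020). Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.
- Y. Polyanskiy, Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.
- J. Vongkulbhisal, P. Vinayavekhin, M. Visentini-Scarzanella (2019). Unifying heterogeneous classifiers with distillation. arXiv:1904.06062.
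- T.-F. Wu, C.-J. Lin, R. Weng (2004). Probability estimates for multi-class classification by pairwise coupling. *JMLR*.
- W. Ye, O. Ayan, X. An, G. Carle (2026). FedCC: Towards addressing label distribution skews in distillation-based federated learning. arXiv:2608.23031.

# Supplementary Material

## A Theoretical Analysis (Lemmas and Proofs)

### A.1 Notation

We write $e_y$ for a coordinate vector. For $\nu\ge0$, let $|\nu|$ be its total mass and $\nu_S$ its restriction to $S$. The function $H(\nu)=\sum_y\nu_y\log(|\nu|/\nu_y)$ is concave and positively homogeneous.

Formulas (1) and (3) also apply to unnormalized vectors, with terms having $a_{iy}p_y=0$ omitted. In particular, $D(p,\mu)$ is defined whenever $\operatorname{supp}p\subseteq\operatorname{supp}\mu$. Both $R_q(p)$ and $D(p,\mu)$ are nonnegative, being weighted sums of KL divergences, and both are homogeneous in $p$.

### A.2 A two-class comparison

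**Lemma A.1.** *Let $\mu=se_y+(1-s)e_z$ and $p=re_y+(1-r)e_z$, with distinct $r,s\in(0,1)$. Then $D(p,\mu)/\mathrm{KL}(p\|\mu)$ is a weighted average of $\Lambda_{yz}$ over the interval between $s$ and $r$. In particular, $D(p,\mu)\ge\lambda_{yz}\mathrm{KL}(p\|\mu)$.*

*Proof.* As functions of $r$, both divergences are smooth, nonnegative and zero at $r=s$. So their first derivatives vanish there. The second derivative of the KL divergence is $1/(r(1-r))$. Summing over clients holding $y$ or $z$, that of $D$ is
$$\sum_i\Big[\frac{a_{iy}}r+\frac{a_{iz}}{1-r}-\frac{(a_{iy}-a_{iz})^2}{ra_{iy}+(1-r)a_{iz}}\Big]=\frac{\Lambda_{yz}(r)}{r(1-r)}.$$
Apply Taylor's formula with integral remainder. ∎

If the columns of $A$ sum to one, then
$$D(p,\mu)=\mathrm{KL}(p\|\mu)-\mathrm{KL}(Ap\|A\mu).\tag{5}$$
In that case Lemma A.1 gives $\eta_{yz}=1-\lambda_{yz}$, a form of the known formula for binary-input channels (Polyanskiy and Wu, 2017).

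### A.3 Proof of Lemma 4.1

When $y$ freezes, the level of each $z$ equals $\min(h_y,h_z)$. Therefore
$$\sum_{z\in N[y]}\mu_z\min(h_y,h_z)=1\qquad(y\in U).\tag{6}$$

*Step 1: $t\in\mathrm{VP}(G_\lambda)$.* Order $U$ by nondecreasing $h$. By (6), the sum of $t$ over $y$ and its earlier neighbors is at most $1$. We can thus successively choose sets $E_y\subseteq[0,1]$ of measure $t_y$, each disjoint from the sets of its earlier neighbors. For uniform $r\in[0,1]$, the set $\{y:r\in E_y\}$ is independent, and its indicator has mean $t$.

*Step 2: an interval for each class.* By continuity, assume that $p>0$ on $U$. Discard clients holding no class in $U$, and put
$$f_y=\frac{p_y}{\mu_y},\qquad \bar f_i=\frac{(Ap)_i}{(A\mu)_i},\qquad d(f,m)=f\log\frac fm-f+m,\qquad g_y=\sum_ia_{iy}\,d(f_y,\bar f_i).$$
The linear terms cancel on summation, so $D(p,\mu)=\sum_y\mu_yg_y$.

The function $m\mapsto d(f_y,m)$ is convex, vanishes at $f_y$, and diverges at $0$ and $\infty$. Hence
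$$\{m>0:\lambda\,d(f_y,m)\le g_y\}=[m_y^-,m_y^+]$$
is a compact subinterval of $(0,\infty)$ containing $f_y$.

*Step 3: adjacent classes have intersecting intervals.* Suppose that $\lambda_{yz}\ge\lambda$ and that some $m$ lies strictly between the two intervals. Write $m=sf_y+(1-s)f_z$ with $s\in(0,1)$, and set
$$\mu'=se_y+(1-s)e_z,\qquad p'=\big(sf_ye_y+(1-s)f_ze_z\big)/m.$$
Since $m$ lies outside both intervals,
$$sg_y+(1-s)g_z<\lambda\big[s\,d(f_y,m)+(1-s)\,d(f_z,m)\big]=\lambda m\,\mathrm{KL}(p'\|\mu').$$
For a client holding $y$ or $z$, the function $sa_{iy}d(f_y,\cdot)+(1-s)a_{iz}d(f_z,\cdot)$ is minimized at the weighted mean $m(Ap')_i/(A\mu')_i$. Summing these minima and using Lemma A.1 gives
$$sg_y+(1-s)g_z\ge m\,D(p',\mu')\ge\lambda m\,\mathrm{KL}(p'\|\mu').$$
This is a contradiction.

*Step 4: selecting the points.* Let $\kappa=\max_y m_y^-/h_y>0$, attained at $y_0$. Set
$$m_z=\min(m_z^+,\kappa h_z)\in[m_z^-,m_z^+].$$
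For $z\in N[y_0]$, Step 3 gives $m_z^+\ge m_{y_0}^-=\kappa h_{y_0}$. Thus $m_z\ge\kappa\min(h_{y_0},h_z)$, and (6) yields $\sum_z\mu_zm_z\ge\kappa$. Using also $m_z\le\kappa h_z$,
$$\begin{aligned}\frac{D(p,\mu)}\lambda&\ge\sum_z\mu_z\,d(f_z,m_z)=\sum_zp_z\log\frac{f_z}{m_z}-1+\sum_z\mu_zm_z\\&\ge\sum_zp_z\log\frac{p_z}{t_z}+(\kappa-1-\log\kappa).\end{aligned}$$
The last bracket is nonnegative. ∎

### A.4 Proofs of Theorem 4.2, inequality (4) and Corollary 4.6

*Theorem 4.2.* We may assume that $\epsilon_{\rm loc}<\infty$. Fix $q$ and $p$ with $R_q(p)<\infty$. Then $p$ is supported on $U$, and Step 1 can only decrease $R_q(p)$. For the restricted profile, the inequality $a\log(a/b)\ge a-b$ and Step 2 give
$$\begin{aligned}R_q(p)-D(p,\mu)&=\sum_{y\in U}p_y\sum_{i:\,y\in\mathcal C_i}a_{iy}\log\frac{a_{iy}\mu_y}{(A\mu)_iq_i(y)}\\&\ge\sum_{y\in U}p_y\Big(\sum_ia_{iy}-\frac1{\mu_y}\sum_i(A\mu)_iq_i(y)\Big)=0.\end{aligned}$$
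By Lemma 4.1 and (2), $\langle v,t\rangle\le1$. Consequently,
$$\mathrm{KL}(p\|p_{\rm agg})=\sum_yp_y\log\frac{p_y\langle v,t\rangle}{v_yt_y}\le\frac{R_q(p)}\lambda+\sum_yp_y\log\frac1{v_y}.$$
Take expectations, using (1), (2) and $\mathbb E\,p^*(X)=\pi$. For the second claim, repeat the argument with $v\equiv1/\alpha(G_\lambda)$. ∎

*Inequality (4).* Here $t=\mu$. By (5), Lemma 4.1 and $\lambda_*\le1$,
$$\mathrm{KL}(Ap\|A\mu)\le(1/\lambda_*-1)D(p,\mu)\le(1/\lambda_*-1)R_q(p).$$
Take expectations. ∎

*Corollary 4.6.* Let $A$ be the channel matrix and $\lambda=1-\eta$, so that $K=G_\lambda$. Apply Lemma 4.1 with $\mu=\pi$ and with $p$ the law of $Y$ given $V$. Averaging over $V$ and using (5),
$$(1-\eta)\Big(I(V;Y)-\sum_y\pi_y\log\frac{t_y}{\pi_y}\Big)\le I(V;Y)-I(V;Z).$$
The sum is at most $\Gamma(K)$ because $t\in\mathrm{VP}(K)$. ∎

### A.5 Hard instances and proof of Theorem 4.3

A *block* $P$ is a finite list of nonzero rows $P_x\in\mathbb R_+^C$. With $\mu=\sum_xP_x$ its sum, define
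$$I(P)=H(\mu)-\sum_xH(P_x),\qquad J(P)=\sum_xD(P_x,\mu).$$
Comparing (1) and (3) shows that every profile $q$ satisfies
$$\sum_xR_q(P_x)=J(P)+R_q(\mu).\tag{7}$$
A *configuration* with total $\nu$ is a finite list of blocks whose sums add up to $\nu$. Its values $I$ and $J$ are summed over the blocks. Configurations can be scaled and concatenated, and $I$, $J$ and the total are linear under these operations.

**Lemma A.2.** *A configuration with total $\pi$ yields an instance with $\epsilon_{\rm loc}=J$ on which every rule has risk at least $I$.*

*Proof.* Take the rows as inputs, with $\mathcal P(X=x,Y=y)=P_{xy}$. Throughout a block with sum $\mu$, let the clients report $q^\mu$. A client with $(A\mu)_i=0$ reports an arbitrary fixed vector. Then (1) gives $\epsilon_{\rm loc}=J$.

Any rule returns a single vector $r$ throughout a block. That block contributes $\sum_y\mu_y\log(1/r_y)-\sum_xH(P_x)\ge I(P)$ to the risk. ∎

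Zero probabilities are not essential here. Mixing each report with a fraction $\delta$ of the uniform distribution raises $\epsilon_{\rm loc}$ by at most $\log\frac1{1-\delta}$ and keeps the profile constant on blocks.

*Proof of Theorem 4.3.* The upper bounds are Theorem 4.2 with $\lambda=\lambda_*$.

(a) Write $u^*=\sum_S\theta_S\mathbf 1_S$ as a convex combination over independent sets of $G$, with all $\theta_S>0$. By (2), $\sum_{y\in S}v_y\le1$ for each $S$. These sums average to $\langle v,u^*\rangle=1$, so each equals $1$.

For each $S$, form the block with rows $\theta_Sv_ye_y$, $y\in S$. The total has coordinates $v_yu^*_y=\pi_y$. No client holds two classes of $S$, so $J=0$. Finally,
$$I=\sum_S\theta_S\sum_{y\in S}v_y\log\frac1{v_y}=\sum_y\pi_y\log\frac1{v_y}=\Gamma(G).$$
Apply Lemma A.2.

(b) Choose $y,z$ with $\lambda_{yz}=\lambda_*$, and fix $\lambda'>\lambda_*$. By continuity, $\Lambda_{yz}\le\lambda'$ on some interval $[r_1,r_2]\subset(0,1)$ with $r_1<r_2$. For small $\theta>0$, form a block with the two rows $\theta(r_je_y+(1-r_j)e_z)$, $j=1,2$. Put the remaining mass of $\pi$ in a one-row block, which has $I=J=0$.

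By Lemma A.1, $0<J\le\lambda'I$. Since $J$ is proportional to $\theta$, it takes every sufficiently small positive value. Thus $\mathcal E^*(\epsilon)\ge\epsilon/\lambda'$ for small $\epsilon$. Now let $\lambda'\downarrow\lambda_*$. Under class mismatch, $\Lambda_{yz}$ is constant, so we may take $\lambda'=\lambda_*$ from the start. ∎

### A.6 Proof of Theorem 4.4

For $\lambda\ge0$, let $F_\lambda(\nu)$ be the supremum of $\lambda I-J$ over configurations with total $\nu$. It satisfies $0\le F_\lambda(\nu)\le\lambda H(\nu)$. It is homogeneous and superadditive, hence concave.

*Step 1: $\mathcal E^*(\epsilon)\le(\epsilon+F_\lambda(\pi))/\lambda$ for $\lambda>0$.* Take a supergradient $\beta$ of $F_\lambda$ at the interior point $\pi$. By homogeneity, $F_\lambda(\nu)\le\langle\beta,\nu\rangle$ for all $\nu\ge0$, with equality at $\pi$.

Fix a profile $q$ and define $U$ as in Algorithm 1. Profiles with empty $U$ have probability zero when $\epsilon_{\rm loc}<\infty$, so assume that $U\neq\emptyset$. For $\mu\ge0$ supported on $U$, let
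$$\Psi(\mu)=\inf_{P:\ \sum_xP_x=\mu}\ \sum_x\Big[H(P_x)+\frac{R_q(P_x)+\langle\beta,P_x\rangle}\lambda\Big].$$
By (7) and $\lambda I(P)-J(P)\le\langle\beta,\mu\rangle$, we have $\Psi\ge H$. Moreover, $\Psi$ is finite, homogeneous and subadditive, hence convex.

Since $H$ is concave, separation gives an affine function between $H$ and $\Psi$ on the probability simplex over $U$. Write it as $\langle b,\cdot\rangle$, and define $p_{\rm agg}(y)\propto e^{-b_y}$ on $U$. The inequality $H(p_{\rm agg})\le\langle b,p_{\rm agg}\rangle$ says that $\sum_{y\in U}e^{-b_y}\le1$. Hence every probability vector $p$ on $U$ satisfies
$$\mathrm{KL}(p\|p_{\rm agg})\le\langle b,p\rangle-H(p)\le\Psi(p)-H(p)\le\frac{R_q(p)+\langle\beta,p\rangle}\lambda.$$
Within each zero pattern of $q$, the pairs $(q,p_{\rm agg})$ satisfying the resulting bound for all $p$ form a closed set with nonempty compact sections. So the rule can be chosen measurably. Taking expectations proves the claim.

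*Step 2: reduction to independent supports.* Consider a block with sum $\mu$. Suppose that $\mu_y,\mu_z>0$ and $\lambda_{yz}\ge\lambda$. Put $W_{xc}=P_{xc}/\mu_c$ for $c\in\operatorname{supp}\mu$. For $\nu\ge0$ on this support, let $P^\nu$ have entries $W_{xc}\nu_c$, with zero rows deleted. By the symmetry of mutual information and the form of $A$,
$$I(P^\nu)=\iota(\nu):=H(W\nu)-\sum_c\nu_cH(W_{\cdot c}),\qquad J(P^\nu)=\sum_i\omega_i\,\iota(\nu_{\mathcal C_i}).$$
The function $\iota$ is concave. Move along $\nu=\mu+\theta(e_y-e_z)$ for $-\mu_y<\theta<\mu_z$. If $S$ contains $y$ and $z$, then $|\nu_S|$ is constant and
$$\frac{d^2}{d\theta^2}\iota(\nu_S)=-\sum_{x:\,W_{xy}\ne W_{xz}}\frac{(W_{xy}-W_{xz})^2}{(W\nu_S)_x}\le\frac{d^2}{d\theta^2}\iota(\nu)\le0.$$
Clients holding both classes have total weight $\lambda_{yz}\ge\lambda$. All other clients contribute concave terms to $J$. Thus $\lambda I-J$ is convex in $\theta$, and it is continuous at the endpoints.

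Write $\mu$ as a convex combination of the two endpoints, and replace $P$ by the two correspondingly scaled endpoint blocks. This preserves the total and does not decrease $\lambda I-J$. Both new sums have strictly smaller support. After finitely many replacements, every block is supported on an independent set of $G_\lambda$.

*Step 3: integration.* Let $v$ be the vector of $G_\lambda$. For a block with independent support, (2) and Gibbs' inequality give
$$I(P)\le H(\mu)\le\sum_y\mu_y\log(1/v_y).$$
So a reduced configuration with total $\pi$ has $I\le\Gamma(G_\lambda)$. For $0\le\lambda'<\lambda$, writing $\lambda I-J=(\lambda'I-J)+(\lambda-\lambda')I$ gives
$$F_\lambda(\pi)\le F_{\lambda'}(\pi)+(\lambda-\lambda')\,\Gamma(G_\lambda).$$
Sum over a partition of $[0,\lambda]$ and let its mesh tend to zero. Since $F_0=0$, we get $F_\lambda(\pi)\le\int_0^\lambda\Gamma(G_s)\,ds$. With Step 1, this proves the upper bound.

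*Step 4: equality for hierarchies.* Number the clients by nonincreasing $|\mathcal C_i|$. Set
$$\sigma_i=\sum_{j<i:\ \mathcal C_j\supseteq\mathcal C_i}\omega_j,\qquad T_i=(\sigma_i,\sigma_i+\omega_i].$$
The clients holding a class $y$ form a decreasing chain, and their intervals tile $(0,\sum_ia_{iy}]$. For $y\in\mathcal C_i$, $s\in T_i$ and $z\ne y$, we have $\lambda_{yz}\ge s$ exactly when $z\in\mathcal C_i$. Hence $G_s$ consists of the disjoint cliques $\mathcal C_i$ with $s\in T_i$, together with isolated vertices.

Let $B_s$ be the component of $G_s$ containing $Y$. These partitions become finer as $s$ grows. The polytope $\mathrm{VP}(G_s)$ consists of the nonnegative vectors with sum at most one on each component. It follows that $\Gamma(G_s)=H(B_s)$.

Take a single block whose rows are the restrictions of $\pi$ to the components of $G_\lambda$. Its values are $I_\lambda=\Gamma(G_\lambda)$ and
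$$J_\lambda=\sum_i\omega_i\,\pi(\mathcal C_i)\,H(B_\lambda\mid Y\in\mathcal C_i)=\int_0^\infty H(B_\lambda\mid B_s)\,ds=\int_0^\lambda\big(\Gamma(G_\lambda)-\Gamma(G_s)\big)\,ds.$$
Let $\lambda_1<\dots<\lambda_n$ be the distinct positive overlaps, and fix $\lambda_{n+1}>\lambda_n$. Then $J_{\lambda_1}=0$, and $G_s$ is constant on each $(\lambda_j,\lambda_{j+1}]$. Therefore the blocks for $\lambda_j$ and for $\lambda_{j+1}$ both satisfy
$$\lambda_jI-J=\int_0^{\lambda_j}\Gamma(G_s)\,ds.$$
So do their convex combinations as configurations, which realize every $J\in[J_{\lambda_j},J_{\lambda_{j+1}}]$. Lemma A.2 thus matches the upper bound for all $\epsilon\le J_{\lambda_{n+1}}$.

For larger $\epsilon$, the last block gives $\mathcal E^*(\epsilon)\ge H(\pi)$. This is the limit of the upper bound as $\lambda\to\infty$. ∎

### A.7 Proof of Proposition 4.5

(a) We add Gaussian logits to the random-guessing model of Ahn et al. (2020). Given $Y$, let $Y_i=Y$ if $Y\in\mathcal C_i$. Otherwise draw $Y_i$ uniformly from $\mathcal C_i$, independently across clients. Let $Z_i\sim\mathcal N(0,\mathrm{Id}_C)$ be independent of each other and of everything else.

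Take $X=(Y,(Y_i,Z_i)_i)$, so that $p^*(X)=e_Y$. Client $i$ has logits $Le_{Y_i}+Z_i$ for a constant $L>0$. Under $\mathcal P_i$, their law is exactly an equally weighted diagonal Gaussian mixture. Since $\mathbb E\exp(Z_{ic}-Z_{ic'})=e$ for $c\ne c'$, we have $\epsilon_{\rm loc}\le Ce^{1-L}$.

The mixture density is invariant under permutations of the coordinates in $\mathcal C_i$. So, given $(Y,Y_1,\dots,Y_M)$, the scores $\ell_i$ are independent, and their laws do not depend on the conditioning. The weights $w_i$ are therefore independent of $Y$, and
$$\mathbb E\,p_{\rm agg}(Y)\le\sum_i\mathbb E[w_i]\,\mathcal P(Y\in\mathcal C_i)+\sum_i\mathbb E\big[q_i(Y)\mathbf 1[Y\notin\mathcal C_i]\big]\le\frac kC+Me^{1-L}.$$
By Jensen's inequality, the risk is at least $-\log(k/C+Me^{1-L})$. Let $L\to\infty$.

(b) Choose nonadjacent classes $y,z$, and let $X=Y$. On an input $c\ne y$, clients holding $c$ report $e_c$ and the others report arbitrarily. On the input $y$, the profile is $q^\mu$, where
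$$\mu\propto e_z+\delta e_y+\delta^2\sum_{c\ne y,z}e_c.$$
No client holding $y$ holds $z$, so each of them assigns probability $1-O(\delta)$ to $y$. Hence $\epsilon_{\rm loc}=O(\delta)$. A coherent rule returns $\mu$ on this input, so its risk is at least $\pi_y\log(1/\delta)$. Let $\delta\to0$. ∎
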